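# Over-the-Air Federated Averaging with Halving Local Steps Attains the Minimum Sum Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated averaging (OTA-FedAvg) under a sum power budget is usually tuned by choosing one number of local steps for all rounds. We ask how much power this even spacing wastes, and whether the timing of the aggregations can recover it. For least squares with condition number $\kappa$, even spacing can cost a factor of order $\sqrt\kappa$, whatever alignment coefficients and receiver are used. We then study a halving design: in each of the last rounds the number of local steps is halved, the squared alignment coefficient is doubled, and the server moves halfway to the received average. The design needs logarithmically many rounds and never estimates a Hessian. For linear regression with many devices and similar local Hessians, in an explicit range of accuracies, its sum power is within a factor $1+o(1)$ of the minimum over all protocols, including nonlinear codes with feedback. We also prove that its power profile is the only one that is optimal for all Hessians, bound its label privacy loss over the whole run, and extend its guarantees to non-quadratic losses.

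**Index Terms:** Federated averaging, over-the-air computation, sum power budget, local steps, differential privacy.

## I. Introduction

Federated averaging (FedAvg) lets edge devices train a common model while their samples stay local [1]. Each device takes several gradient steps, and a base station (BS) averages the results. On a wireless uplink, the channel itself can form this average if the devices invert their gains and transmit together [2]. The receiver noise then limits accuracy, but it also provides differential privacy (DP) [3].

Much work on OTA-FedAvg concerns the allocation of power across rounds [4]–[6]. Cao et al. [6] also optimized the number of local steps. Yan et al. [7] placed a single budget on the power summed over devices and rounds. They chose the scheduled devices, the alignment coefficient and the number of aggregations to minimize a convergence bound, and their experiments favored an intermediate number of local steps. In both [6] and [7], all rounds have the same length.

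Unequal round lengths have been used to meet instantaneous power limits [8] and to trade running time against client drift [9], [10]. Server step sizes are also established [11]. On quadratic losses, local steps are known to precondition the iteration [12], [13]. These results concern convergence speed and bias, and they do not identify the least power needed for a given accuracy.

On the information-theoretic side, uncoded transmission is exactly optimal in a scalar Gaussian sensor network [14], and order-wise limits are known for over-the-air optimization [15]. A vector with unequally important directions should be filtered before transmission [16]. Such a filter depends on the curvature, as do the explicit preconditioners used in private federated learning [17]. FedAvg contains no such filter.

This paper asks whether the aggregation times and alignment coefficients of [7], once allowed to vary, can do the work of both the optimal transmit filter and the optimal receiver. With a server step of one half, they can. Our contributions are as follows.

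- We give a halving design whose leading-order sum power and label privacy loss do not depend on $\kappa$ (Lemma 2 and Theorem 1). Keeping the unit server step of [7] costs at most a factor of two to leading order. The guarantees of the half step extend to unequal and non-constant Hessians (Theorem 2).
- For linear regression, we prove a lower bound for all protocols that has the same leading constant (Theorem 3 and Corollary 1).
- We show that evenly spaced aggregation loses a factor of order $\sqrt\kappa$ on some Hessians, even when tuned to the Hessian. We also show that the halving power profile is forced (Theorem 4).

To our knowledge, this is the first result showing that a FedAvg schedule attains the minimum sum power with the exact leading constant. The two algebraic identities behind the design are not new: they underlie the repeated-squaring solver of Peng and Spielman [18]. What we add is that, in OTA-FedAvg, one of them governs the transmit power and the other the receiver. Our converse uses the correlation idea of fingerprinting arguments [19].

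### A. Organization

Section II gives the model. Section III defines the design and analyzes its privacy and convergence. Section IV proves its optimality. Section V evaluates the bounds, and Section VI concludes.

## II. System Model and Preliminaries

We fix a set of $N\ge2$ scheduled devices. Device $k$ has a loss $L_k:\mathbb R^d\to\mathbb R$ and a channel gain $h_k>0$ after phase correction. The goal is the minimizer $m^*$ of $L=\frac1N\sum_kL_k$. We write $\|u\|_H^2=u^{\mathsf T}Hu$.

### A. Over-the-Air Federated Averaging

The $I$ rounds are numbered by countdown, $j=I-1,\dots,0$. In round $j$ the BS broadcasts $m_j$. Starting there, device $k$ takes $E_j$ gradient steps of size $\tau$ on $L_k$. With $g_{k,j}$ the sum of these $E_j$ gradients, it sends $\nu_jg_{k,j}/h_k$, where $\nu_j>0$ is the alignment coefficient. The received signal and the update are

$$y_j=\nu_j\sum_kg_{k,j}+r_j,\qquad m_{j-1}=m_j-\frac{\gamma\tau}{N\nu_j}\,y_j, \tag{1}$$

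where the $r_j\sim\mathcal N(0,\sigma^2\mathbf I)$ are independent. The initial model is $m_{\rm in}=m_{I-1}$ and the output is $\hat m=m_{-1}$. The scheme of [7] has constant $E_j$, constant $\nu_j$ and server step $\gamma=1$.

### B. Sum Power and Optimality Gap

The two quantities to be traded are

$$P=\mathbb E\sum_{j,k}\frac{\nu_j^2\|g_{k,j}\|^2}{h_k^2},\qquad \mathrm{Gap}=\mathbb E\,[L(\hat m)-L(m^*)].$$

Thus we charge the power actually radiated, whereas [7] charges an upper bound on each gradient. As in [7], the downlink is noiseless and local computation is not charged. We impose no peak limit. Define

$$S=\sum_kh_k^{-2},\qquad \pi_k=h_k^{-2}/S,\qquad c_h^2=N\sum_k(\pi_k-1/N)^2 .$$

The coefficient of variation $c_h$ is zero for equal gains.

### C. Differential Privacy

A transcript $Y$ is $(\epsilon,\xi)$-DP for a pair of datasets if $\Pr[Y\in\mathcal Q]\le \mathrm e^\epsilon\Pr'[Y\in\mathcal Q]+\xi$ for all events $\mathcal Q$, in both orders. We use the following consequence of the Gaussian mechanism, composition and conversion results of [20].

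Suppose that, given the past, each $y_j$ is Gaussian with covariance $\sigma^2\mathbf I$, and its means under the two datasets differ in norm by at most a constant $s_j$. If $\sum_js_j^2\le\mu^2\sigma^2$, then $Y$ is $(\epsilon,\xi)$-DP for every $\xi\in(0,1)$, with

$$\epsilon=\mu^2/2+\mu\sqrt{2\ln(1/\xi)}. \tag{2}$$

## III. Privacy and Convergence Analysis of the Halving Design

The losses may be random, independently of the channel noise.

**Assumption 1.** Each $L_k$ is twice continuously differentiable. There are a fixed matrix $H$ with $0\prec\varrho\mathbf I\preceq H\preceq\zeta\mathbf I$ and a number $\delta\in[0,1)$ such that $(1-\delta)H\preceq\nabla^2L_k\preceq(1+\delta)H$ everywhere. We put $\kappa=\zeta/\varrho$.

**Assumption 2.** Let $b_k=-H^{-1}\nabla L_k(m^*)$. For positive constants $\Gamma$ and $G$, we have $\frac12\mathbb E\|b_k\|_H^2\le\Gamma$ for all $k$, and $\frac12\mathbb E\|m_{\rm in}-m^*\|_H^2\le G$.

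Note that $\sum_kb_k=0$. When $\delta=0$, we have $\frac12\|b_k\|_H^2=L_k(m^*)-\min L_k$, so $\Gamma$ is the usual measure of heterogeneity and $G$ bounds the initial gap. The benchmark for a target gap $\Delta$ is

$$P_0(\Delta)=\frac{d\sigma^2S\,\Gamma}{N^2\Delta}. \tag{3}$$

**Definition 1 (halving design).** Given $\Delta>0$, choose integers $J$ and $R\ge1$ with $M=2^J\ge2\kappa$. Set $I=J+R$, $\tau=1/\zeta$, $\omega_j=2^{-j-1}$ and

$$E_j=\min\{2^j,M\},\qquad \nu_j^2=\omega_j\,\frac{d\tau\sigma^2}{2N^2\Delta},\qquad \gamma=\frac12. \tag{4}$$

In order of time, the round lengths are $M,\dots,M,M/2,\dots,2,1$. They total fewer than $(R+1)M$ local steps.

**Lemma 1 (cf. [18]).** For $-1\le z<1$ and integers $n\ge0$,

$$\sum_{j<n}\omega_j(1-z^{2^j})^2=(1-z)-2^{-n}(1-z^{2^n}), \tag{5}$$

$$\frac12\prod_{j<n}\frac{1+z^{2^j}}2=\omega_n\,\frac{1-z^{2^n}}{1-z}. \tag{6}$$

In particular, the halving design satisfies

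$$\sum_{j<I}\omega_j(1-z^{E_j})^2\le1-z. \tag{7}$$

*Proof:* With $t=z^{2^j}$, the $j$th term of (5) equals $2^{-j}(1-t)-2^{-j-1}(1-t^2)$, so the sum telescopes. The product in (6) telescopes after multiplication by $1-z$. Since $M$ is even, $0\le1-z^M\le1-z^{2^j}$ for $j\ge J$, and (7) follows from (5). ∎

Here $1-z$ will be $\tau$ times an eigenvalue of $H$. Identity (5) spreads the power evenly over the eigendirections. Identity (6) shows that the later half steps weight each received signal as a matched filter would.

### A. Privacy Analysis

Suppose device $k$ holds $D$ pairs $(u,v)$ and uses the squared loss, so that

$$L_k(m)=\frac1{2D}\sum_{(u,v)}(u^{\mathsf T}m-v)^2,\qquad H_k=\frac1D\sum_{(u,v)}uu^{\mathsf T}. \tag{8}$$

The leverage of a sample is $\lambda=u^{\mathsf T}(DH_k)^{-1}u$. It is at most $1$, and its average on each device is $d/D$.

**Lemma 2.** Under (8) and Assumption 1, let the label of a sample with leverage $\lambda$ change by at most $B$. The entire transcript of the halving design satisfies (2) with

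$$\mu^2=\frac{dB^2\lambda}{2N^2D\Delta}.$$

*Proof:* If $m_k^*$ minimizes $L_k$, then $\tau g_{k,j}=(\mathbf I-(\mathbf I-\tau H_k)^{E_j})(m_j-m_k^*)$. The label change moves $m_k^*$ by a vector $p$ with $\|p\|_{H_k}^2\le B^2\lambda/D$. Given the past, it therefore moves the mean of $y_j$ by $s_j=\nu_j\tau^{-1}\|(\mathbf I-(\mathbf I-\tau H_k)^{E_j})p\|$. Since $0\prec\tau H_k\preceq2\mathbf I$, (4) and (7) give $\sum_js_j^2\le d\sigma^2\|p\|_{H_k}^2/(2N^2\Delta)$. ∎

This guarantee covers all rounds together and needs no gradient bound. It protects labels only, whereas the per-round guarantee in [7] protects whole samples.

### B. Convergence Analysis

#### 1) Common Hessian

**Theorem 1.** Under Assumptions 1 and 2 with $\delta=0$, the halving design satisfies

$$\mathrm{Gap}\le\bar\Delta:=(1+\mathrm e^{-M/\kappa})\Delta+3^{-R}G, \tag{9}$$

$$P\le\bar P:=P_0(\Delta)\left[\Big(1+\sqrt{3\cdot2^{-R}G/\Gamma}\Big)^2+\frac{6\gamma^2I\Delta}{\Gamma}\right]. \tag{10}$$

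If $\gamma=1$ is used instead, then (10) still holds and $\mathrm{Gap}\le2\Delta+3^{-R}G$.

*Proof:* See Appendix A. ∎

For any fixed tolerance in (9), it suffices to take $I=\log_2(\kappa G/\Delta)+O(1)$ when $\Delta\le G$. The condition number then enters the power only through the last term of (10).

#### 2) Unequal and Non-Constant Hessians

We single out a statistical model in which all devices observe the same linear relation.

**Definition 2 (regression model).** The losses are (8). The features are fixed and satisfy Assumption 1 with $H=\frac1N\sum_kH_k$. Each label is $u^{\mathsf T}m^\circ$ plus independent $\mathcal N(0,Ds^2)$ noise, where $m^\circ\sim\mathcal N(m_{\rm in},\beta s^2H^{-1})$ and $\beta,s>0$.

Put $K_k=H^{-1/2}H_kH^{-1/2}$. In this model $\nabla L_k(m)=H_k(m-m^\circ)-sH^{1/2}\chi_k$, with independent $\chi_k\sim\mathcal N(0,K_k)$. Their mean $\bar\chi$ has covariance $\mathbf I/N$, and

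$$m^*=m^\circ+sH^{-1/2}\bar\chi,\qquad b_k=sH^{-1/2}(\chi_k-K_k\bar\chi). \tag{11}$$

The vector $\chi_k-K_k\bar\chi$ has covariance $K_k-K_k^2/N$. Hence Assumption 2 holds with the following values, which we always use in this model:

$$\Gamma=(1+\delta)ds^2/2,\qquad G=(\beta+1/N)ds^2/2 .$$

**Theorem 2.** Let Assumptions 1 and 2 hold, with $2^{-R}G\le\Delta\le\Gamma/I$ and $\delta I\le1/4$. The halving design satisfies

$$\sqrt{\frac{\mathrm{Gap}}{1+\delta}}\le\sqrt{\bar\Delta}+1.2\,\delta I\big(\sqrt{I\Delta}+\sqrt{\Gamma'}\big),\qquad \sqrt P\le\sqrt{\bar P}+4\delta I^{3/2}\sqrt{P_0(\Delta)} .$$

Here $\Gamma'=\Gamma$ in general, and $\Gamma'=\min\{1,5/N\}\Gamma$ in the regression model.

*Proof:* See Appendix B. ∎

The drift terms depend on the number of rounds $I$, and not on the much larger number of local steps.

## IV. Optimality under a Limited Sum Power Budget

### A. Problem Formulation

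Throughout this section we use the regression model. A *protocol* makes any finite number of real channel uses $y_t=\sum_kh_kx_{k,t}+r_t$, with independent $r_t\sim\mathcal N(0,\sigma^2)$. The symbol $x_{k,t}$ may be any function of the labels of device $k$, all features, shared randomness and all earlier outputs. The estimate $\hat m$ may be any function of the outputs, the features and the shared randomness. The problem is

$$\mathbf{P1}.\qquad \min_{\text{protocols}}\ P=\mathbb E\sum_{k,t}x_{k,t}^2\qquad\text{s.t.}\quad\mathrm{Gap}\le\Delta .$$

### B. Minimum Sum Power

**Theorem 3.** Every protocol that is feasible for P1 satisfies

$$\sqrt{\frac P{P_0(\Delta)}}\ \ge\ 1-2\delta-\sqrt{\frac\Delta G}-\sqrt{\frac\Gamma{N^2\Delta}}-c_h\sqrt{\frac{N\Delta}\Gamma}.$$

*Proof:* See Appendix C. ∎

**Corollary 1.** Consider a sequence of regression problems with $\Delta/G\to0$, and halving designs with $M/\kappa\to\infty$ and $2^R\ge G/\Delta$. Suppose that

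$$\frac{I\Delta}\Gamma\to0,\qquad\frac{N^2\Delta}\Gamma\to\infty,\qquad\frac{c_h^2N\Delta}\Gamma\to0,\qquad\delta^2I^2\Big(I+\frac\Gamma{N\Delta}\Big)\to0. \tag{12}$$

Then the halving design has $\mathrm{Gap}\le(1+o(1))\Delta$ and $P\le(1+o(1))P_0(\Delta)$. Every protocol with $\mathrm{Gap}\le(1+o(1))\Delta$ has $P\ge(1-o(1))P_0(\Delta)$.

*Proof:* Since $R\to\infty$, we have $3^{-R}G\le(2/3)^R\Delta=o(\Delta)$. The hypotheses make every other relative correction in Theorems 1–3 vanish. ∎

**Remark 1.** A natural target is $\Delta=\Gamma/N$, which matches the sampling error of $m^*$ itself. With equal gains, (12) then reduces to $I=o(N)$ and $\delta^2I^3\to0$.

To interpret the second condition, take independent centered Gaussian features with any common nonsingular covariance. The singular values of a standard Gaussian $D\times d$ matrix lie within $\sqrt d+t$ of $\sqrt D$ with probability at least $1-2\mathrm e^{-t^2/2}$ [21, Cor. 5.35]. A union bound gives $\delta=O(\sqrt{(d+\ln N)/D})$ with probability at least $1-1/N$, when this quantity is small. Thus $D\gg(d+\ln N)I^3$ samples per device suffice.

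### C. Evenly Spaced Aggregation and Uniqueness

Let $\delta=0$. A *local-step protocol* uses the transmissions in (1), with any $\tau\le1/\zeta$ and any predetermined pairs $(E_j,\nu_j)$. Its broadcast models and its output may be arbitrary functions of $H$ and the signals received so far.

Put $W=\sum_j\nu_j^2$, and define the *power profile* $\varphi_E=W^{-1}\sum_{j:E_j=E}\nu_j^2$. With $x_1,\dots,x_d$ the eigenvalues of $\tau H$, let

$$\psi(x)=\sum_E\varphi_E\frac{(1-(1-x)^E)^2}{x},\qquad\Psi=\frac1{d^2}\sum_i\psi(x_i)\sum_i\frac1{\psi(x_i)}\ \ge1 .$$

**Lemma 3.** Suppose each eigenvalue of $H$ has multiplicity at least $d/\ell$, which always holds for $\ell=d$. A local-step protocol with $\mathrm{Gap}\le\Delta$ satisfies

$$P\ge(1-1/N)(1-\ell\Delta/G)\,\Psi\,P_0(\Delta).$$

*Proof:* Let $A_j=\mathbf I-(\mathbf I-\tau H)^{E_j}$. Then $\tau g_{k,j}=A_j(m_j-m^*-b_k)$, so

$$y_j=N\nu_j\tau^{-1}A_j(m_j-m^*)+r_j.$$

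By (11), $b_k$ is centered, has covariance $(1-1/N)s^2H^{-1}$, and is independent of $m^*$. It is therefore independent of $m_j-m^*$, which gives

$$P\ge(1-1/N)\,\frac{SWs^2}\tau\sum_i\psi(x_i). \tag{13}$$

The BS knows each $m_j$, so the posterior of $H^{1/2}m^*$ is Gaussian. Its precision in eigendirection $i$ is $d/(2G)+\Lambda_i$, where $\Lambda_i=N^2W\psi(x_i)/(\tau\sigma^2)$. Hence

$$2\Delta\ge\sum_i\big(d/(2G)+\Lambda_i\big)^{-1}.$$

Each term occurs at least $d/\ell$ times, so $d/(2G)+\Lambda_i\ge d/(2\ell\Delta)$. It follows that $\Lambda_i\ge(1-\ell\Delta/G)(d/(2G)+\Lambda_i)$, and thus $2\Delta\ge(1-\ell\Delta/G)\sum_i\Lambda_i^{-1}$. Multiplying by (13) proves the claim. ∎

**Theorem 4.**

(a) Let $H$ have the eigenvalues $\zeta$, $\sqrt{\zeta\varrho}$ and $\varrho$, each with multiplicity $d/3$. Every local-step protocol with constant $E_j$ and $\mathrm{Gap}\le\Delta$ has

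$$P\ge(1-1/N)(1-3\Delta/G)\,\frac{\sqrt\kappa}{23}\,P_0(\Delta).$$

(b) Fix $\kappa>1$ and $\tau=1/\zeta$. Suppose a sequence of power profiles has $\Psi\to1$ for every $H=\zeta\,\mathrm{diag}(1,x)$ with $1/\kappa\le x\le1$. Then $\varphi_{2^j}\to2^{-j-1}$ for every $j\ge0$, and $\varphi_E\to0$ for every other $E$.

*Proof:* (a) Put $c=(1-1/\mathrm e)^2$. For a single round length $E$,

$$c\min\{E^2x,1/x\}\le\psi(x)\le\min\{E^2x,1/x\}.$$

Let $x=\tau\sqrt{\zeta\varrho}$. If $Ex\le1$, then $\psi(x)/\psi(\tau\varrho)\ge c\sqrt\kappa$. Otherwise $\psi(x)/\psi(\tau\zeta)\ge c\sqrt\kappa$. In both cases $\Psi\ge c\sqrt\kappa/9\ge\sqrt\kappa/23$. Apply Lemma 3 with $\ell=3$.

(b) Since $\psi(1)=1$, we have $4\Psi=2+\psi(x)+1/\psi(x)$, so $\psi(x)\to1$. With $z=1-x$, this reads

$$\sum_E\varphi_E(2z^E-z^{2E})\to z,\qquad0\le z\le1-1/\kappa .$$

By dominated convergence, every pointwise subsequential limit of the profiles satisfies this relation with equality. Comparing power series coefficients gives $\varphi_1=1/2$, $\varphi_{2E}=\varphi_E/2$, and $\varphi_E=0$ for odd $E>1$. These equations have only the stated solution. ∎

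Both $E=1$ and $E\to\infty$ give $\Psi=\operatorname{tr}H\operatorname{tr}H^{-1}/d^2$, which can be of order $\kappa$. Short rounds overspend on steep directions and long rounds on flat ones. An intermediate length can therefore be preferable even when there is no client drift, but no single length removes the loss.

### D. The Whole Procedure

The design is implemented as follows, given a power budget $P^{tot}$ and a privacy level $\mu$.

1. Choose a power of two $M\ge2\kappa$ for which $\mathrm e^{-M/\kappa}$ is acceptably small.
2. Choose $\Delta$ and $R\ge\log_2(G/\Delta)$ so that Theorem 2 and Lemma 2 certify both budgets. To leading order, with $\lambda_{\max}$ the largest leverage,
$$\Delta=\max\left\{\frac{d\sigma^2S\Gamma}{N^2P^{tot}},\ \frac{dB^2\lambda_{\max}}{2N^2D\mu^2}\right\}.$$
3. Run (1) with the parameters (4).

Only scalar bounds on the learning problem enter these choices.

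## V. Numerical Results

The figures below evaluate our formulas and are not training experiments. Take the Hessian of Theorem 4(a), with $\kappa=10^4$ and $\tau=1/\zeta$. For evenly spaced aggregation, the factor in Lemma 3 is as follows.

| Local steps $E$ | 1 | 10 | 100 | 1000 | $\infty$ |
|---|---|---|---|---|---|
| $\Psi$ | 1134 | 21.8 | 9.5 | 21.7 | 1134 |

Now let $G=10^3\Gamma$, $\Delta=10^{-3}\Gamma$, $M=2^{16}$ and $R=30$. The halving design uses 46 rounds and about $2\times10^6$ local steps. Theorem 1 gives $\mathrm{Gap}\le1.002\,\Delta$ and $P\le1.073\,P_0(\Delta)$. These two bounds hold for every common Hessian with spectrum in $[\varrho,\zeta]$.

## VI. Conclusion

Evenly spaced aggregation can waste a factor of order $\sqrt\kappa$ in sum power. Halving the round length, doubling the squared alignment coefficient and taking half steps removes this factor. For regression in the regime (12), no code or receiver improves on the resulting leading constant. The analysis assumes a fixed scheduled set and similar local Hessians, and it makes no optimality claim for strongly dissimilar or non-convex losses.

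## Appendix A: Proof of Theorem 1

Let $X=\tau H$, $Z=\mathbf I-X$, $A_j=\mathbf I-Z^{E_j}$, $e_j=m_j-m^*$ and $n_j=\tau r_j/(N\nu_j)$. By (4), each coordinate of $n_j$ has variance $2\tau\Delta/(d\omega_j)$, and

$$P=\frac{P_0(\Delta)}{2\tau\Gamma}\sum_k\pi_k\sum_j\omega_j\,\mathbb E\|\tau g_{k,j}\|^2. \tag{14}$$

For $\delta=0$,

$$\tau g_{k,j}=A_j(e_j-b_k),\qquad e_{j-1}=(\mathbf I-\gamma A_j)e_j-\gamma n_j. \tag{15}$$

For an eigenvalue $x\in[1/\kappa,1]$ of $X$, put $z=1-x$, $a_j=1-z^{E_j}$ and $q=z^M$. Then $Mx\ge2$ and $q\le\mathrm e^{-M/\kappa}\le\mathrm e^{-2}$. For both values of $\gamma$, we have $0\le1-\gamma a_j\le1-a_j/2$.

*Gap.* Let $p_j=\prod_{l<j}(1-\gamma a_l)$. In this eigendirection, the final error contains the initial error with coefficient $p_I$, and $n_j$ with coefficient $-\gamma p_j$. The $R$ rounds of length $M$ give $p_I^2\le((1+q)/2)^{2R}\le3^{-R}$. Summing over eigenvalues with multiplicity,

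$$\mathrm{Gap}\le3^{-R}G+\frac\Delta d\sum_x\phi(x),\qquad\phi(x)=x\sum_{j<I}\frac{\gamma^2p_j^2}{\omega_j}.$$

Let $\gamma=1/2$. By (6), $\gamma p_j=\omega_ja_j/x$ for $j\le J$. By (5), the terms of $\phi$ with $j<J$ sum to $1-(1-q)/(Mx)$. The remaining terms are geometric, with first term $(1-q)^2/(2Mx)$ and ratio $(1+q)^2/2$. Therefore

$$\phi(x)\le1+\frac{q(1-q^2)}{Mx\,(1-2q-q^2)}\le1+q,$$

which proves (9).

Let $\gamma=1$. For $j\le J$, the $j$th term of $\phi$ is

$$2x\,2^jz^{2^{j+1}-2}\le2x\sum_{n=2^j-1}^{2^{j+1}-2}z^n .$$

These terms sum to at most $2(1-z^{2M-1})$. The later terms sum to at most $4Mxz^{4M-2}/(1-2q^2)$. This is at most $2z^{2M-1}$, because $2Mx(1-x)^{2M-1}\le\frac12\le1-2q^2$. Hence $\phi(x)\le2$.

*Power.* For $1\le j<I$, define $c_j=2a_{j-1}^2(1-\gamma a_j)^2/a_j^2$. If $j\le J$, put $t=z^{E_{j-1}}$ to obtain $c_j\le(1+t^2)^2/(2(1+t)^2)\le1/2$. If $j>J$, then $c_j\le(1+q)^2/2\le2/3$.

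Split $e_j=e_j'+e_j''$ into the parts due to the initial error and to the channel noise. Let $F_j'$ and $F_j''$ be $\omega_ja_j^2$ times their second moments in the chosen eigendirection. By (15),

$$F'_{j-1}=c_jF_j'\le\tfrac23F_j',\qquad F''_{j-1}\le\tfrac23F_j''+4\gamma^2\tau\Delta/d,\qquad F''_{I-1}=0.$$

Also $\omega_{I-1}a_{I-1}^2\le2^{-I}Mx=2^{-R}x$. Summing over rounds and eigendirections gives

$$\sum_j\omega_j\mathbb E\|A_je_j'\|^2\le2\tau\cdot3\cdot2^{-R}G,\qquad\sum_j\omega_j\mathbb E\|A_je_j''\|^2\le2\tau\cdot6\gamma^2I\Delta .$$

By (7), $\sum_j\omega_j\mathbb E\|A_jb_k\|^2\le2\tau\Gamma$. The vector $e_j''$ is centered and independent of $e_j'-b_k$. Applying Minkowski's inequality to $e_j'-b_k$ in (14) proves (10). ∎

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A. Since $I\ge2$, we have $\delta\le1/8$.

*A family of norms.* Define $\|e\|_{(j)}^2=e^{\mathsf T}\min\{X,2^{-j}\}e$, where the minimum acts on eigenvalues. Then $\|e\|_{(-1)}=\|e\|_X$, and for $j\ge0$,

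$$\|(\mathbf I-\tfrac12A_j)e\|_{(j-1)}\le\|e\|_{(j)},\quad\|\tfrac12e\|_{(j-1)}\le\sqrt{\omega_j}\,\|e\|,\quad\sqrt{\omega_j}\,\|A_je\|\le\|e\|_{(j)}. \tag{16}$$

The first inequality is immediate for eigenvalues $x\le2^{-j}$. For the others, $E_jx\ge1$, so $(1-a_j/2)^2\le(1+1/\mathrm e)^2/4<1/2$. The second follows from the definition, and the third from $a_j^2\le\min\{2^jx,1\}$.

*Local perturbation.* Write $\tau\nabla L_k(m^*+u)=X(u-b_k)+X^{1/2}f_k(u)$. Then $f_k(0)=0$, and Assumption 1 gives $\|f_k(u)-f_k(u')\|\le\delta\|u-u'\|_X$. The local iterates $m^*+u^\iota$ with $u^0=e$ satisfy

$$u^\iota=Z^\iota e+(\mathbf I-Z^\iota)b_k-\sum_{l<\iota}Z^{\iota-1-l}X^{1/2}f_k(u^l). \tag{17}$$

Hence $\tau g_{k,j}=A_j(e_j-b_k)+C_{k,j}(e_j)$, where $C_{k,j}(e)$ is the last sum in (17) at $\iota=E_j$.

For a sequence $f=(f^l)_{l<E_j}$, let $|f|^2=\sum_l\|f^l\|^2$. We use three facts, each checked in the eigenbasis of $X$.

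- Convolution with $(XZ^n)_{n\ge0}$ does not increase $|\cdot|$, since $\sum_nxz^n\le1$.
- $\|\sum_lZ^{E_j-1-l}X^{1/2}f^l\|\le|f|$, since $\sum_nxz^{2n}\le1$.
- $\sum_{\iota<E_j}\|Z^\iota e\|_X^2\le2^j\|e\|_{(j)}^2$.

Take $f^l=f_k(u^l)$ with $e=0$. Then (17) and the first fact give $|f|\le\delta(2^{j/2}\|b_k\|_X+|f|)$. The difference $\tilde f$ between the sequences started at $e$ and at $0$ likewise satisfies $|\tilde f|\le\delta(2^{j/2}\|e\|_{(j)}+|\tilde f|)$. Using the second fact and $1/(1-\delta)\le\sqrt2$, we obtain

$$\sqrt{\omega_j}\,\|C_{k,j}(0)\|\le\delta\|b_k\|_X,\qquad\sqrt{\omega_j}\,\|C_{k,j}(e)-C_{k,j}(0)\|\le\delta\|e\|_{(j)}. \tag{18}$$

*Averaged drift.* Let $\bar C_j=\frac1N\sum_kC_{k,j}$. We claim that

$$\omega_j\,\mathbb E\|\bar C_j(0)\|^2\le2\tau\delta^2\Gamma'. \tag{19}$$

For $\Gamma'=\Gamma$, this follows from (18) and convexity. In the regression model, $C_{k,j}(0)$ is a deterministic linear function of $b_k$, and (18) bounds that function on all vectors. Split $b_k$ into the two terms of (11). The independent centered terms $\chi_k$ contribute at most $\delta\sqrt{2\tau\Gamma/N}$ to the root mean square of $\sqrt{\omega_j}\,\bar C_j(0)$. The terms $K_k\bar\chi$ contribute at most $\sqrt{1+\delta}$ times this amount. Since $(1+\sqrt{1+\delta})^2\le5$, (19) follows.

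*Comparison.* The true errors obey

$$e_{j-1}=(\mathbf I-\tfrac12A_j)e_j-\tfrac12n_j-\tfrac12\bar C_j(e_j).$$

Let $\tilde e_j$ obey (15) with the same initial value and noise, so that Theorem 1 applies to it. Initially,

$$\mathbb E\|\tilde e_{I-1}\|_{(I-1)}^2\le2^{1-I}\kappa\cdot2\tau G\le2\tau\Delta.$$

By (16), each round adds at most $2\tau\Delta$. Thus $\mathbb E\|\tilde e_j\|_{(j)}^2\le2\tau I\Delta$ for $j\ge0$.

Put $U_j=(\mathbb E\|e_j-\tilde e_j\|_{(j)}^2/(2\tau))^{1/2}$ and $Q=\sqrt{I\Delta}+\sqrt{\Gamma'}$. By (16), (18) and (19), $U_{j-1}\le U_j+\delta(U_j+Q)$, with $U_{I-1}=0$. Since $\delta I\le1/4$,

$$U_j\le((1+\delta)^I-1)Q\le1.2\,\delta IQ\qquad(j\ge-1).$$

The gap bound follows from $\mathrm{Gap}\le(1+\delta)\mathbb E\|e_{-1}\|_X^2/(2\tau)$ and (9).

For the power, note that $Q\le2\sqrt\Gamma$. By (16) and (18),

$$\Big(\frac{\omega_j}{2\tau}\,\mathbb E\|\tau g_{k,j}-A_j(\tilde e_j-b_k)\|^2\Big)^{1/2}\le U_j+\delta\big(U_j+2\sqrt\Gamma\big)\le(2.4I+2.6)\,\delta\sqrt\Gamma\le4\delta I\sqrt\Gamma .$$

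Minkowski's inequality in (14), over the $I$ rounds, completes the proof. ∎

## Appendix C: Proof of Theorem 3

Let $\theta^\circ,\theta^*,\hat\theta$ be the images of $m^\circ,m^*,\hat m$ under $m\mapsto H^{1/2}(m-m_{\rm in})/s$. Then $\theta^\circ\sim\mathcal N(0,\beta\mathbf I)$ and $\theta^*=\theta^\circ+\bar\chi$. Put $\varepsilon=\hat\theta-\theta^*$ and $T=N\sqrt{\Delta/\Gamma}$. Feasibility gives

$$\mathbb E\|N\varepsilon\|^2\le(1+\delta)dT^2,\qquad\mathbb E\|\varepsilon\|^2\le(\Delta/G)\,\mathbb E\|\theta^*\|^2. \tag{20}$$

*Power bounds information.* Fix $k$, and let $P_k=\mathbb E\sum_tx_{k,t}^2$. Let $\mathcal W_k$ consist of $m^\circ$, the shared randomness, the label noise of the other devices, and the component of the label noise of device $k$ orthogonal to its feature columns.

Then $\chi_k$ is independent of $\mathcal W_k$, and the two together determine all labels. Given $\mathcal W_k$ and the earlier outputs, the symbols of all other devices are known. For the transcript $Y$, the chain rule and the Gaussian maximum entropy bound therefore give

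$$\mathcal I(\chi_k;Y\mid\mathcal W_k)\le\sum_t\frac12\ln\Big(1+\frac{h_k^2\,\mathbb Ex_{k,t}^2}{\sigma^2}\Big)\le\frac{h_k^2P_k}{2\sigma^2}. \tag{21}$$

*Information bounds correlation.* The vector

$$V_k=\chi_k+N\varepsilon=N(\hat\theta-\theta^\circ)-\sum_{l\ne k}\chi_l$$

is a function of $(Y,\mathcal W_k)$. Estimate the standard Gaussian vector $K_k^{-1/2}\chi_k$ by the best scalar multiple of $K_k^{1/2}V_k$. The mean squared error is $d(1-\rho_k^2)$, where

$$\rho_k^2=\frac{(\mathbb E\langle\chi_k,V_k\rangle)^2}{d\;\mathbb E\|K_k^{1/2}V_k\|^2},$$

with $\rho_k=0$ if $V_k=0$ almost surely. By the Gaussian rate-distortion bound, the left side of (21) is at least $-\frac d2\ln(1-\rho_k^2)\ge d\rho_k^2/2$.

By (20) and Minkowski's inequality, $\mathbb E\|K_k^{1/2}V_k\|^2\le(1+\delta)^2d(1+T)^2$. With $\alpha_k=\mathbb E\langle\chi_k,V_k\rangle/((1+\delta)d)$, we obtain $h_k^2P_k\ge d\sigma^2\alpha_k^2/(1+T)^2$. Put $\alpha=\sum_k\pi_k\alpha_k$. Since $P_0(\Delta)=d\sigma^2S/T^2$, Jensen's inequality gives

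$$P\ge P_0(\Delta)\Big(\frac{\alpha T}{1+T}\Big)^2. \tag{22}$$

*Accuracy forces correlation.* We have

$$(1+\delta)d\,\alpha=\sum_k\pi_k\operatorname{tr}K_k+N\,\mathbb E\langle\varepsilon,\bar\chi\rangle+\mathbb E\Big\langle N\varepsilon,\sum_k(\pi_k-1/N)\chi_k\Big\rangle.$$

The first term is at least $(1-\delta)d$. By independence of the $\chi_k$, (20) and the Cauchy–Schwarz inequality, the third is at least $-(1+\delta)d\,c_hT/\sqrt N$.

For the second term, the likelihood of $\theta^\circ$ given all labels is proportional to $\exp(-N\|\theta^\circ-\theta^*\|^2/2)$. Hence $\mathbb E[\bar\chi\mid\text{labels}]=\theta^*/(1+N\beta)$. Given the labels, $\varepsilon$ is independent of $\bar\chi$. Since $\mathbb E\|\theta^*\|^2=d(\beta+1/N)$, (20) yields

$$N\,\mathbb E\langle\varepsilon,\bar\chi\rangle=\frac{\mathbb E\langle\varepsilon,\theta^*\rangle}{\beta+1/N}\ge-d\sqrt{\Delta/G}.$$

Thus $\alpha\ge\alpha_0:=1-2\delta-\sqrt{\Delta/G}-c_hT/\sqrt N$. If $\alpha_0\le0$, the theorem is trivial. Otherwise (22) gives $\sqrt{P/P_0(\Delta)}\ge\alpha_0T/(1+T)\ge\alpha_0-1/T$, which is the claim. ∎
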